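# A Cube-Root Law for Model Minimization in Unsupervised Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Model minimization tags a corpus from a dictionary using as few distinct tag bigrams as possible. Suppose that there are $T$ tags and $m$ tokens, and that the best tagging uses a $\delta$ fraction of all bigrams. We give an algorithm that, for every dictionary, uses an $O(\delta^{1/3}\log m)$ fraction. Its randomized parallel version needs $O(\log m)$ rounds of global counting.

We then prove that, unless P = NP, the exponent $1/3$ cannot be improved at any density $\delta=T^{-\gamma}$ with fixed $0<\gamma\le 1$. For $r$-gram grammars of any fixed order, the optimal exponent in this range is $1/(r+1)$. It is also NP-hard to find a bigram grammar of size $\mathrm{OPT}^{2-\varepsilon}$, although size $O(\mathrm{OPT}^2\log^2 m)$ is easy. The reductions are deterministic, produce gaps polynomial in the input length, and do not use the PCP theorem.

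## 1 Introduction

A tagger can be trained from raw text and a dictionary listing the possible tags of each word (Merialdo, 1994). Ravi and Knight (2009) found that this works much better if one first selects a small set of tag bigrams that suffices to tag the text, and only then fits a Hidden Markov Model. They solved the selection problem by integer programming.

Ravi, Vassilvitskii and Rastogi (2014) named the problem Minimum Label Cover and sought a parallel algorithm with a provable guarantee. They state an $O(c\log m)$ approximation ratio for a greedy method under an assumption called $c$-feasibility: the choices already made can always be completed to a solution within a factor $c$ of optimal. This leaves the basic question open. If a text has a sparse grammar, how sparse a grammar can be found efficiently?

The answer is simplest in terms of *density*, the fraction of all bigrams that a grammar contains. From a text that admits density $\delta$ one can obtain density about $\delta^{1/3}$. Unless P = NP, this is the best possible at every polynomially small density down to $1/T$. The lower end of that range is natural, since a grammar that uses all of its tags has at least $T-1$ bigrams.

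Most of the work is in the lower bound. Standard PCP reductions give only subpolynomial gaps for problems of this kind, and we need a polynomial gap with an exact exponent. In addition, a dictionary cannot forbid a transition, because every bigram is available at the same price. We create the gap directly, by following the partial sums of an Exact Cover instance at a few random evaluation points. We then encode this computation in sentences that share their intended transitions and rarely share any others.

### 1.1 Our Contributions

Fix the order $r\ge2$ of the grammar. Bigrams correspond to $r=2$.

- We give a polynomial-time algorithm that finds a grammar of density $O(\delta^{1/(r+1)}\log m)$, with no assumption on the corpus or dictionary (Theorem 1). A randomized version uses $O(\log m)$ rounds of global counters.

- We prove that improving the exponent is NP-hard at every density $T^{-\gamma}$ with fixed $0<\gamma\le1$ (Theorem 2). This holds even if the output need only tag a polynomially small fraction of the sentences.

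- For bigrams, we prove that it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>k^{2-\varepsilon}$ (Theorem 3). The exponent 2 is attained by minimizing the number of tags and allowing all bigrams between them.

- As a by-product, finding a path with the fewest distinct edge labels in a directed acyclic graph is NP-hard to approximate within a polynomial factor (Corollary 1).

## 2 Related Work

Greedy model minimization was studied by Ravi et al. (2010; 2014). The latter paper gives a reduction from Set Cover, which yields logarithmic hardness by the theorem of Dinur and Steurer (2014). We know of no stronger published lower bound. The problem should not be confused with the Label Cover problem of PCP theory.

Its closest relatives are Minimum Label Path (Hassin et al., 2007) and Minimum Monotone Satisfying Assignment (Alekhnovich et al., 2001). For the latter, Dinur and Safra (2004) proved NP-hardness within $2^{\log^{1-o(1)}N}$ on inputs of size $N$. Guruswami et al. (2026) give a recent account. Umans (1999) obtained a polynomial factor for circuits that may contain negations but are promised to compute a monotone function.

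Our lower bound borrows several ideas. Variables indexed by a position and a value are used by Dinur and Safra (2004). Marx (2013) creates gaps in monotone circuits by hashing, in the parameterized setting. Tables of polynomial evaluations appear in recent polynomial-factor hardness proofs for lattice problems, such as that of Hair and Sahai (2026). Azar et al. (2026) merge paths through short descriptions of assignments in a subexponential reduction to Directed Steiner Tree. Lemma 2 below is the standard Johnson bound for list recovery (see Guruswami and Sudan, 1999). Amplification by self-composition is also standard, as is routing on de Bruijn graphs (see Dinur and Meir, 2011). The new steps are the induction over partial sums in Lemma 3 and an encoding into sentences that loses nothing in the exponent.

The algorithm combines sampled hubs (Ullman and Yannakakis, 1991) with the principle that a constraint involving few items can be met by buying all of them (Hochbaum, 1982). Selecting many frequent items per round is familiar from parallel set cover (Berger et al., 1994).

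## 3 Model

The input is a set of $T$ tags and a list of sentences with $m\ge2$ tokens in total. Each token $w$ has a nonempty set $A(w)$ of allowed tags. Two of the tags, *start* and *end*, are reserved for padding. Each sentence is preceded by $r-1$ copies of *start* and followed by $r-1$ copies of *end*.

A *label* is an $r$-tuple of tags, and a *grammar* is a set of labels. A grammar $G$ *tags* a sentence if one can choose an allowed tag for each token so that every $r$ consecutive tags of the padded sentence form a label in $G$.

**Problem 1** (Minimum Label Cover of order $r$)**.** *Find a smallest grammar that tags every sentence.*

For $r=2$ this is the problem of Ravi et al. (2014). We write OPT for the optimal size. The density of $G$ is $|G|/T^r$, and $\delta=\mathrm{OPT}/T^r$. Constants in $O(\cdot)$ may depend on $r$ and on other parameters declared fixed.

## 4 Algorithm

The algorithm makes a few tags compatible with every context. These tags cut the corpus into independent pieces, each of which involves few labels.

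### 4.1 Cutting the Corpus at Hubs

Let $1\le\lambda\le T$. A *$\lambda$-hub set* is a set $H$ of tags, including *start* and *end*, with the following property. Whenever a run of consecutive tokens allows more than $\lambda$ distinct tags in total, one of those tags is in $H$.

**Lemma 1.** *A $\lambda$-hub set of size $O((T/\lambda)\log m)$ can be found in polynomial time. With probability at least $1-2/m$, one is also obtained by taking the padding tags and sampling each tag independently with probability $\min(1,3\ln m/\lambda)$.*

*Proof.* For each token, take the shortest run starting there that allows more than $\lambda$ tags, if one exists. It suffices to hit these at most $m$ tag sets. Some tag always lies in at least a $\lambda/T$ fraction of the sets not yet hit, so greedy selection gives the stated size.

The sampling claim is immediate if the probability is 1. Otherwise each set is missed with probability at most $m^{-3}$. The expected sample size is at least $3\ln m$, so by the Chernoff bound the size exceeds twice its expectation with probability at most $1/m$. □

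A *segment* is a maximal run of tokens that allow no hub. Its *candidates* are the labels that can be assigned to some $r$ consecutive tokens inside it. A segment has at most $\lambda^r$ candidates. A grammar tags a segment if it does so without padding.

Suppose that $G$ contains every label with a hub in it and tags every segment. Then $G$ tags the corpus, because each token outside the segments can be assigned a hub.

### 4.2 HUB-COVER Algorithm

```
Input: a corpus and a guess k, with 1 ≤ k ≤ T^r.
1  Set λ = ⌈(T^r/k)^(1/(r+1))⌉ and choose a λ-hub set H.
2  Let G consist of all labels that contain a hub.
3  Repeat ⌊log₂ m⌋ + 1 times:
4      Let F be the number of segments that G does not tag.
       If F = 0, leave the loop.
5      Reset all counters. Each of these F segments adds 1
       to the counter of each of its distinct candidates.
6      Add to G every label whose counter is at least F/(2k).
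7  Output G if it tags every segment.
```

Algorithm 1: HUB-COVER

We run Algorithm 1 for $k=T^r$ and for every smaller power of two, and keep the smallest output.

**Theorem 1.** *For every fixed $r\ge2$ and every input,* HUB-COVER *finds in polynomial time a grammar of density $O(\delta^{1/(r+1)}\log m)$ that tags the corpus.*

*Proof.* Let $G^*$ be optimal, and consider a run with $\mathrm{OPT}\le k\le2\,\mathrm{OPT}$.

After Step 6, each label in $G^*\setminus G$ is a candidate of fewer than $F/(2k)$ of the $F$ failing segments. So fewer than $F/2$ of these segments have any candidate in $G^*\setminus G$. On all the others, the optimal tagging now uses only labels of $G$. Thus $F$ at least halves in each iteration, and the run produces an output.

The counters sum to at most $F\lambda^r$, so one iteration adds at most $2k\lambda^r$ labels. Step 2 adds at most $r|H|T^{r-1}$. The final density is therefore
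$$O\!\left(\Big(\frac{k\lambda^r}{T^r}+\frac1\lambda\Big)\log m\right)=O\big(\delta^{1/(r+1)}\log m\big).\qquad\square$$

## 5 Distributed Implementation

The algorithm fits the setting of Ravi et al. (2014), with one vertex per token and a global counter per label. We sample the hubs as in Lemma 1 and run all guesses simultaneously. The output always tags the corpus, and it meets the bound of Theorem 1 with probability at least $1-2/m$.

If every sentence fits on one machine, segments are tested locally by dynamic programming. The computation then takes $O(\log m)$ supersteps.

For longer sentences, tokens find the endpoints of their segments by pointer jumping, and each segment is arranged in a balanced binary tree. Testing a segment amounts to multiplying Boolean transition matrices indexed by $(r-1)$-tuples of tags. This product and the union of the candidate sets are computed up the tree, with messages of size polynomial in $T$. A final pass down the tree recovers a tagging. There are still $O(\log m)$ rounds of global counting, and $O(\log^2m)$ supersteps in all.

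## 6 Hardness Results

**Theorem 2.** *Fix $r\ge2$, $0<\gamma\le1$ and $0<\varepsilon<1$. It is NP-hard to distinguish between the following cases.*

- *Yes: $T^{-\gamma}\le\delta\le T^{-\gamma+\varepsilon}$.*
- *No: every grammar of density at most $T^{-\gamma/(r+1)-\varepsilon}$ tags at most a $T^{-\varepsilon/2}$ fraction of the sentences.*

*This holds even when $m\le T^{O(1)}$ and each token allows at most $T^\varepsilon$ tags.*

Since $m\le T^{O(1)}$, the logarithm in Theorem 1 does not affect the exponent on these instances.

**Theorem 3.** *Let $r=2$. A grammar of size $O(\mathrm{OPT}^2\log^2m)$ that tags the corpus can be found in polynomial time. For every fixed $0<\varepsilon<1$, it is NP-hard, given a corpus and an integer $k$, to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>k^{2-\varepsilon}$.*

Both lower bounds come from one reduction, which occupies the rest of this section.

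### 6.1 A Gap from Partial Sums

We reduce from Exact Cover, which is NP-complete (Karp, 1972). Given subsets $B_1,\dots,B_n$ of a set $U$, the question is whether some subfamily partitions $U$. By adding empty sets, we may assume that $U\subseteq\{0,\dots,n-1\}$ and that $n$ exceeds any required constant.

Fix an integer $D\ge2$. Choose a prime $q$ with $n^D\le q\le2n^D$, and put
$$t=3D,\qquad K=\frac{q^2}{2n^3}.$$
Over $\mathbb F_q$, define $P_i(Z)=\sum_{e\in B_i}Z^e$ and $P(Z)=\sum_{e\in U}Z^e$. For $x\in\{0,1\}^n$ let
$$S_i^x=\sum_{j\le i}x_jP_j.$$
All these polynomials have degree less than $n$. Since $q>n$, the vector $x$ describes an exact cover if and only if $S_n^x=P$.

An *atom* is an element $(i,\alpha,a)$ of $\Omega=[n]\times\mathbb F_q\times\mathbb F_q$. It represents the claim that the $i$th partial sum has value $a$ at the point $\alpha$.

A *test* is a tuple $(\alpha_1,\dots,\alpha_t)\in\mathbb F_q^t$. It *accepts* $X\subseteq\Omega$ if there is an $x\in\{0,1\}^n$ such that, for all $i\in[n]$ and $j\in[t]$,
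$$\big(i,\alpha_j,S_i^x(\alpha_j)\big)\in X\qquad\text{and}\qquad S_n^x(\alpha_j)=P(\alpha_j).$$
If $x$ is an exact cover, then every test accepts
$$X^*=\{(i,\alpha,S_i^x(\alpha)):i\in[n],\ \alpha\in\mathbb F_q\},\qquad |X^*|=nq.$$

When there is no exact cover, different tests may use different vectors $x$, and there are too many vectors for a union bound. We instead consider the first partial sum that $X$ represents poorly, for which there are few possibilities.

Call a polynomial $f$ of degree less than $n$ *heavy* for $Y\subseteq\mathbb F_q^2$ if $(\alpha,f(\alpha))\in Y$ for at least $q/n$ points $\alpha$.

**Lemma 2.** *If $|Y|\le K$, then at most $q/n^2$ polynomials are heavy for $Y$.*

*Proof.* Suppose that there are $R\ge1$ heavy polynomials. Let $\mu(p)$ count those whose graph contains $p\in Y$, and let $J=\sum_p\mu(p)\ge Rq/n$. Two distinct polynomials agree at fewer than $n$ points, so $\sum_p\mu(p)^2\le J+R^2n$. By Cauchy–Schwarz,
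$$J^2\le K(J+R^2n)\le KJ+\frac{Kn^3}{q^2}J^2=KJ+\frac{J^2}2.$$
Hence $J\le2K$, and $R\le2Kn/q=q/n^2$. □

**Lemma 3.** *If there is no exact cover, a uniformly random test accepts any fixed $X\subseteq\Omega$ with probability at most $|X|/K$.*

*Proof.* The claim is immediate if $X$ is empty or $|X|\ge K$. Otherwise let $\mathcal H_i$ be the set of polynomials heavy for $\{(\alpha,a):(i,\alpha,a)\in X\}$, and let $\mathcal H_0=\{0\}$. These sets do not depend on the test, and each has size at most $q/n^2$.

Suppose that the test accepts using $x$. There are two cases.

If $S_i^x\in\mathcal H_i$ for every $i$, then a member of $\mathcal H_n$ other than $P$ agrees with $P$ at all $t$ points. For each member this has probability at most $(n/q)^t\le n^{-t}$.

Otherwise let $i$ be the first index with $S_i^x\notin\mathcal H_i$. Then $S_i^x$ belongs to
$$\big(\mathcal H_{i-1}+\{0,P_i\}\big)\setminus\mathcal H_i,$$
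a fixed set of at most $2q/n^2$ polynomials. A member $f$ of this set is not heavy, so all $t$ atoms $(i,\alpha_j,f(\alpha_j))$ lie in $X$ with probability at most $n^{-t}$.

Summing over both cases and all $i$, the acceptance probability is at most
$$(2n+1)\frac q{n^2}\,n^{-t}\le q\,n^{-3D}\le\frac8{q^2}\le\frac1K\le\frac{|X|}K.\qquad\square$$

Each test can be expressed as reachability in an acyclic *test graph*. Take vertices $(i,a)$ for $0\le i\le n$ and $a\in\mathbb F_q^t$. For each $i\ge1$, each $a$ and each $x_i\in\{0,1\}$, set $a'_j=a_j+x_iP_i(\alpha_j)$. Join $(i-1,a)$ to $(i,a')$ by a new path of $t$ edges, marked with the atoms $(i,\alpha_j,a'_j)$. The source is $(0,0)$ and the sink is $(n,(P(\alpha_j))_j)$.

This graph has size $O(nq^t)$. The test accepts $X$ exactly when some path from source to sink has all its marks in $X$.

**Corollary 1.** *For some constant $\eta>0$, Minimum Label Path on directed acyclic graphs of size $N$ is NP-hard to approximate within $N^\eta$.*

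*Proof.* Take $D=5$ and connect all $q^t$ test graphs in series. An exact cover gives a path with at most $nq$ distinct marks. Otherwise every path has at least $K$, by Lemma 3. The ratio is at least $n/2$, and the graph has size polynomial in $n$. □

### 6.2 A Large Gap with Few Registers

A sentence will have to carry the vertices of a test graph in parallel, and their number must be negligible compared with the gap. We arrange this by composition, under which gaps multiply while memory requirements add.

Fix an integer $C$ and tests $\alpha^1,\dots,\alpha^C$. We define predicates $\Phi_j$ on subsets of $\Omega^j$. The set $\Omega^0$ has one element, and $\Phi_0(X)$ holds when $X$ is nonempty. For $j\ge1$, write $X_\omega=\{\xi:(\xi,\omega)\in X\}$. Then $\Phi_j(X)$ holds when $\alpha^j$ accepts
$$\{\omega\in\Omega:\Phi_{j-1}(X_\omega)\}.$$

**Lemma 4.** *If there is an exact cover, then $\Phi_C((X^*)^C)$ holds for all choices of tests. If there is none, then for every fixed $X\subseteq\Omega^C$ and independent uniform tests,*
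$$\Pr[\Phi_C(X)]\le|X|/K^C.$$

*Proof.* Both claims follow by induction on $j$. For the first, the set presented to $\alpha^j$ contains $X^*$. For the second, condition on $\alpha^1,\dots,\alpha^{j-1}$ and apply Lemma 3:
$$\Pr[\Phi_j(X)]\le\frac1K\sum_\omega\Pr[\Phi_{j-1}(X_\omega)]\le\frac1{K^j}\sum_\omega|X_\omega|.\qquad\square$$

We call the elements of $\Omega^C$ *variables*. A *program* acts on Boolean registers $1,\dots,W$, given a set $X$ of variables. It is a sequence of instructions of two kinds:

- $\mathrm{copy}(s,v,\xi)$, with $s\ne v$, turns register $v$ on if $s$ is on and $\xi\in X$, and otherwise does nothing;
- $\mathrm{clear}(v)$ turns register $v$ off.

The program starts with only register 1 on. It *accepts* $X$ if register 2 is on at the end.

**Lemma 5.** *For fixed $D$ and $C$, one can construct in polynomial time a program that accepts exactly the sets satisfying $\Phi_C$. It uses $W<q^{t+1}$ registers, where $W$ does not depend on the tests. In every variable that it mentions, the point of the $j$th atom is an entry of $\alpha^j$.*

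*Proof.* For each $j\in[C]$, reserve a bank of registers, one for each vertex of the graph of $\alpha^j$ other than its source and sink. With registers 1 and 2, this gives $W=O(nq^t)<q^{t+1}$.

For $\zeta\in\Omega^{C-j}$ and distinct registers $s,v$ outside banks $1,\dots,j$, we construct a routine $\Pi_j(s,v,\zeta)$. It expects those banks to be off and leaves them off. Its only effect is to turn $v$ on if $s$ is on and $\Phi_j(\{\xi:(\xi,\zeta)\in X\})$ holds.

The routine $\Pi_0(s,v,\zeta)$ is $\mathrm{copy}(s,v,\zeta)$. For $j\ge1$, identify the source of the graph of $\alpha^j$ with $s$, the sink with $v$, and the remaining vertices with bank $j$. Process the edges in topological order. For an edge from $p$ to $p'$ marked $\omega$, run $\Pi_{j-1}(p,p',(\omega,\zeta))$. Finally clear bank $j$.

The source has no incoming edge and the sink has no outgoing edge, so this reachability computation has exactly the required effect. The program is $\Pi_C(1,2,())$, of length $O((nq^t)^C)$. □

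### 6.3 From Programs to Sentences

Fix positive integers $h,b,d$ with
$$rh\le b\le d\le b+h,\tag{1}$$
and set
$$C=rh,\qquad c=(r-1)d+b-C.$$
It follows that
$$C\le(r-1)d\le c\le rb,\qquad c+C\le rd.\tag{2}$$

**Tags.** The *plain* tags are the strings in $\mathbb F_q^d$. The *data* tags are the triples in $[n]^C\times\mathbb F_q^b\times\mathbb F_q^h$. Including the padding tags,
$$T=2+q^d+n^Cq^{b+h}.$$

**Addresses.** Write a variable as $\xi=(I,\beta,a)$, where $I\in[n]^C$, $\beta\in\mathbb F_q^C$ and $a\in\mathbb F_q^C$ list the indices, points and values of its atoms. Split $a$ into $a_1,\dots,a_r\in\mathbb F_q^h$.

Given $y\in\mathbb F_q^{c-C}$, take the polynomial of degree less than $c$ with coefficient vector $(\beta,y)$. Evaluate it at $(r-1)d+rb$ fixed distinct points, and cut the result into the *address strings*
$$z_1,\dots,z_{r-1}\in\mathbb F_q^d,\qquad e_1,\dots,e_r\in\mathbb F_q^b.$$
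Interpolation gives two facts.

- **(A1)** If $(\beta,y)$ is uniform, any $c$ or fewer address symbols are independent and uniform.
- **(A2)** The strings $e_1,\dots,e_r$ determine $(\beta,y)$, since $rb\ge c$.

The data tags of $(\xi,y)$ are $\tau_j=(I,e_j,a_j)$ for $j\in[r]$.

**Seeds.** A *seed* consists of tests $\alpha^1,\dots,\alpha^C$, a vector $y$, and affine maps $L_1,\dots,L_{r-1}:\mathbb F_q^{t+1}\to\mathbb F_q^d$. Name the registers by distinct elements of $\mathbb F_q^{t+1}$, and put $u_{v,\phi}=L_\phi(v)$.

Under a uniform seed, the strings $u_{v,\phi}$ are uniform. They are pairwise independent for each $\phi$, the families for different $\phi$ are independent, and all are independent of the tests and $y$.

The corpus has one sentence for every seed. The reduction enumerates all seeds, so randomness is used only in the analysis.

**Sentences.** We describe a token by a list of *slots*. Each slot offers one tag, and the token allows exactly the tags offered. Different slots may happen to offer the same tag.

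The tokens of a sentence receive *phases* $1,\dots,r-1$ cyclically. Unless stated otherwise, a token of phase $\phi$ has a *register slot* for every register $v$, offering $u_{v,\phi}$.

The sentence begins with $r-1$ tokens having only the slot of register 1. It ends with one token having only the slot of register 2. In between is one *block* for each instruction of the program in Lemma 5.

The block for $\mathrm{clear}(v)$ is a single token from which the slot of $v$ is omitted.

The block for $\mathrm{copy}(s,v,\xi)$ uses the addresses and data tags of $(\xi,y)$. It has four parts, and each token in the first three has one *extra slot* besides its register slots.

1. **Outbound part:** $(r-1)d$ tokens. At the $\ell$th token of phase $\phi$, the extra slot offers symbols $\ell+1,\dots,\ell+d$ of the concatenation $u_{s,\phi}z_\phi$.
2. **Data part:** $r$ tokens, whose extra slots offer $\tau_1,\dots,\tau_r$.
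3. **Inbound part:** $(r-1)d$ tokens. At the $\ell$th token of phase $\phi$, the extra slot offers symbols $\ell,\dots,\ell+d-1$ of $z_\phi u_{v,\phi}$.
4. **Spacer:** $r-1$ tokens with register slots only.

In other words, the extra slots shift the strings of $s$ into the address one symbol at a time, display the variable, and then shift the address into the strings of $v$.

For fixed parameters, the corpus can be constructed in time polynomial in $n$.

### 6.4 Completeness

**Lemma 6.** *If there is an exact cover, then $\mathrm{OPT}=O(n^Cq^{c+1})$.*

*Proof.* Every program accepts $(X^*)^C$. Trace register 2 backwards through an execution. This gives a register that is on at each stage, beginning with 1 and ending with 2. At each instruction, either this register stays the same and is not cleared, or it changes from $s$ to $v$ at an instruction $\mathrm{copy}(s,v,\xi)$ with $\xi\in(X^*)^C$.

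In the first case, use that register's slots throughout the block. In the second, use the extra slots, followed by the slots of $v$ in the spacer. We count the labels used over all sentences.

A label containing a padding tag contains no data tag. There are $O(q^{(r-1)d})$ such labels.

In a label made only of plain tags, the first and last tokens have the same phase. By construction, the last tag either equals the first or is obtained from it by deleting the first symbol and appending one. There are at most $(q+1)q^{(r-1)d}$ such labels.

A label containing a data tag consists of tags $\tau_j$ and strings $z_\phi$ belonging to one pair $(\xi,y)$ with $\xi\in(X^*)^C$. Each pair contributes $O(1)$ labels, and there are $(nq)^Cq^{c-C}$ pairs.

The bound follows from $(r-1)d\le c$. □

### 6.5 Soundness

Fix any grammar $G$ and draw a uniform seed. We show that a tagging of the resulting sentence usually has to follow the program.

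Call outbound and inbound extra slots *route slots*. A register slot is *owned* by its register. In the block for $\mathrm{copy}(s,v,\xi)$, outbound route slots are owned by $s$ and inbound route slots by $v$. Data slots have no owner.

A *window* is a choice of slots at $r$ consecutive tokens, not counting padding. Its label is the tuple of tags offered. A window is *illegal* if it is of one of two types:

- **(I)** It has no data slot, its first $r-1$ slots have a common owner, and its last slot has a different owner.
- **(II)** It has exactly one data slot, which comes first or last, and at least one register slot.

**Lemma 7.** *The probability that $G$ contains the label of some illegal window is $O(W^r)\,|G|/q^{c+C}$.*

*Proof.* Because of the spacers, all extra slots in a window belong to one block. Because the data part has $r$ tokens, all route slots in a window belong to one part, and hence have the same owner.

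The *shape* of a window records its initial phase and, for each slot, its kind, its owner, and its index $\ell$ or $j$ where applicable. If there are extra slots, the shape also records a vector $(j_1,\dots,j_C)\in[t]^C$ for which the block's variable has
$$\beta=(\alpha^1_{j_1},\dots,\alpha^C_{j_C}).$$
Such a vector exists by Lemma 5. Over all seeds, illegal windows have $O(W^r)$ shapes.

Define the *reduction* of a label by replacing each data tag with its middle component. A shape and a seed determine a reduced label, whether or not that shape occurs in the seed's sentence. Fix the shape of an illegal window. Then $(\beta,y)$ is uniform and independent of the register strings.

In type (I), only the first and last slots share a phase, and they have different owners. So the slots use distinct register strings, at most two per phase, and the route slots use distinct strings $z_\phi$. By (A1) and (2), the $r$ tags consist of disjoint groups of independent uniform symbols. The label is uniform on $q^{rd}\ge q^{c+C}$ values.

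In type (II), the $r-1$ slots other than the data slot have distinct phases, and at most $r-2$ of them are route slots. The reduced label therefore involves at most $(r-2)d+b\le c$ address symbols. It is uniform on $q^{(r-1)d+b}=q^{c+C}$ values.

In either case it equals the reduction of a label of $G$ with probability at most $|G|/q^{c+C}$. A union bound over the shapes finishes the proof. □

Next we extract a set of variables from $G$. A *pattern* specifies the initial phase of a data part, and chooses at each of its $r$ tokens either the data slot or a register slot. It must choose the data slots at the first and last tokens. There are $O(W^{r-2})$ patterns.

Given $y$ and the register strings, a pattern and a variable determine a label. Let $X$ be the set of variables for which some pattern gives a label in $G$. Note that $X$ does not depend on the tests.

**Lemma 8.** $\mathbb E|X|=O(W^{r-2})\,q^{2C}|G|/q^{c+C}$.

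*Proof.* Fix a pattern and $I\in[n]^C$. Draw $\beta$ and $a$ uniformly and independently of the seed, and consider the label of the variable $(I,\beta,a)$.

If the pattern has $r$ data slots, the label determines $(\beta,y,a)$ by (A2). It is then uniform on $q^{c+C}$ values.

Suppose instead that it has $j<r$ data slots. Their address strings contain $jb\le c$ symbols, and the register slots have distinct phases. So the label is uniform on
$$q^{j(b+h)+(r-j)d}\ge q^{rd}\ge q^{c+C}$$
values.

Let $G_I$ consist of the labels of $G$ that begin with a data tag whose first component is $I$. In both cases, the label lies in $G$ with probability at most $|G_I|/q^{c+C}$. Multiply by the $q^{2C}$ choices of $(\beta,a)$, and sum over $I$ and the patterns. □

**Lemma 9.** *If $G$ tags the sentence and contains no label of an illegal window, then the program accepts $X$.*

*Proof.* Choose slots that realize the tagging. None of the resulting windows is illegal. We claim that at every block boundary, the last $r-1$ chosen slots have a common owner $o$, and register $o$ is on at that stage of the execution. Initially this holds with $o=1$.

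Suppose that no data slot is chosen in the next block. Since type (I) is excluded, the owner remains $o$, token by token. The instruction cannot be $\mathrm{clear}(o)$, whose token has no slot owned by $o$. So $o$ stays on.

Otherwise the instruction is $\mathrm{copy}(s,v,\xi)$. The owner again remains $o$ up to the first chosen data slot. The window ending at that slot is not of type (II), so its other slots are all outbound route slots. Hence $o=s$, and the data slot is that of $\tau_1$.

Likewise, in the window starting at the last chosen data slot, the other $r-1$ slots are inbound route slots. That data slot is therefore the one offering $\tau_r$. Since type (I) is excluded, the owner is $v$ for the rest of the block.

The slots chosen in the data part thus form a pattern whose label is in $G$, so $\xi\in X$. Since $s$ is on, the instruction turns $v$ on. This proves the claim.

The final token has only the slot of register 2. One more use of type (I) shows that the last owner is 2. □

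Now suppose that there is no exact cover. Since $X$ is independent of the tests, Lemma 4 bounds the probability that the program accepts $X$ by $\mathbb E|X|/K^C$. We have $q^{2C}/K^C=(2n^3)^C$, so Lemmas 7–9 give
$$\Pr[G\text{ tags the sentence}]=O(W^rn^{3C})\,\frac{|G|}{q^{c+C}}.\tag{3}$$

### 6.6 Setting the Parameters

Let $\sigma=\lceil3C/D\rceil+r(t+1)+1$. Recall that $n\le q^{1/D}$ and $W<q^{t+1}$. For large $n$, the construction has the following properties.

- We have $q^{b+h}\le T\le q^{b+h+\sigma}$, and each token allows at most $q^\sigma$ tags.
- If there is an exact cover, then $\mathrm{OPT}\le q^{c+\sigma}$, by Lemma 6.
- If there is none, then every grammar $G$ tags at most a $|G|/q^{c+C-\sigma}$ fraction of the sentences, by (3).

Since $C=rh$ and $t=3D$, the ratio $\sigma/h$ can be made as small as desired by choosing first $D$ and then $h$ large. These choices do not depend on the Exact Cover instance.

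*Proof of Theorem 2.* Take $d=\lceil(r+1)h/\gamma\rceil$ and $b=d-h$. Condition (1) holds because $\gamma\le1$, and
$$c=rd-(r+1)h,\qquad c+C=rd-h,\qquad q^d\le T\le q^{d+\sigma}.$$
If there is an exact cover, then $\delta\le q^{-(r+1)h+\sigma}$. If there is none, a grammar of density $\rho$ tags at most a $\rho\,q^{h+(r+1)\sigma}$ fraction of the sentences.

As $\sigma/h$ tends to zero, $\log_T(q^h)$ tends to $\gamma/(r+1)$. We can therefore choose the constants so that these two bounds are at most $T^{-\gamma+\varepsilon/2}$ and $\rho\,T^{\gamma/(r+1)+\varepsilon/4}$ respectively, and so that $q^\sigma\le T^\varepsilon$.

It remains to ensure that $\delta\ge T^{-\gamma}$. Repeat the corpus $T^{r+1}$ times, and append $\lceil T^{r-\gamma}\rceil$ distinct sentences of $r$ unambiguous tokens. Each new sentence forces a different label and requires at most $2r-1$ labels. Together they make up at most a $1/T$ fraction of the corpus.

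For large $T$, the Yes case now has $T^{-\gamma}\le\delta\le T^{-\gamma+\varepsilon}$. In the No case, a grammar of the stated density tags a fraction at most $T^{-3\varepsilon/4}+T^{-1}\le T^{-\varepsilon/2}$. Finally, $m$ is polynomial in $n$, and $n\le T$. □

*Proof of Theorem 3.* An optimal tagging assigns at most OPT distinct tags to tokens, and these tags meet every set $A(w)$. Greedy set cover (Chvátal, 1979) finds $O(\mathrm{OPT}\log m)$ tags with the same property. Add the padding tags and output all pairs.

For the lower bound take $r=2$ and $b=d=2h$, so that $c=C=2h$. Put $k=q^{2h+\sigma}$. An exact cover gives $\mathrm{OPT}\le k$. Otherwise $\mathrm{OPT}\ge q^{4h-\sigma}$, which exceeds $k^{2-\varepsilon}$ when $\sigma/h$ is small enough. □

## 7 Discussion and Conclusion

Assuming P ≠ NP, we have determined the best exponent for model minimization of every fixed order at all densities $T^{-\gamma}$ with $0<\gamma\le1$. A logarithmic number of counting rounds attains it. In particular, no polynomial-time method has a polylogarithmic approximation ratio on all inputs, so such a guarantee requires an additional assumption, as in Ravi et al. (2014). The same conclusions hold for randomized algorithms unless NP ⊆ BPP.

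Some sparser cases remain open. The instances in Theorem 3 have $k$ close to $T^{2/3}$, and adding unused tags extends that result to smaller $k$. For bigram grammars of size between $T^{2/3}$ and $T$, we do not know the best exponent. For $r\ge3$, we have not determined it below density $1/T$.

These are asymptotic worst-case results about grammar size. The hard corpora have long sentences and large tagsets, and we make no claim about tagging accuracy on natural text. It would be useful to find a checkable property of real corpora under which one can provably beat the cube root.

## References

M. Alekhnovich, S. Buss, S. Moran, and T. Pitassi. 2001. Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66(1).

Y. Azar, D. Panigrahi, and O. Vardi. 2026. Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711.

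B. Berger, J. Rompel, and P. Shor. 1994. Efficient NC algorithms for set cover with applications to learning and geometry. *Journal of Computer and System Sciences*, 49(3).

V. Chvátal. 1979. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3).

I. Dinur and O. Meir. 2011. Derandomized parallel repetition via structured PCPs. *Computational Complexity*, 20(2).

I. Dinur and S. Safra. 2004. On the hardness of approximating label-cover. *Information Processing Letters*, 89(5).

I. Dinur and D. Steurer. 2014. Analytical approach to parallel repetition. In *Proceedings of STOC*.

V. Guruswami, B. Lin, X. Ren, and X. Zheng. 2026. On the approximability of parameterized Minimum Monotone Satisfying Assignment. arXiv:2607.06852.

V. Guruswami and M. Sudan. 1999. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45(6).

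I. Hair and A. Sahai. 2026. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529.

R. Hassin, J. Monnot, and D. Segev. 2007. Approximation algorithms and hardness results for labeled connectivity problems. *Journal of Combinatorial Optimization*, 14(4).

D. Hochbaum. 1982. Approximation algorithms for the set covering and vertex cover problems. *SIAM Journal on Computing*, 11(3).

R. Karp. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

D. Marx. 2013. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79(1).

B. Merialdo. 1994. Tagging English text with a probabilistic model. *Computational Linguistics*, 20(2).

S. Ravi and K. Knight. 2009. Minimized models for unsupervised part-of-speech tagging. In *Proceedings of ACL-IJCNLP*.

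S. Ravi, S. Vassilvitskii, and V. Rastogi. 2014. Parallel algorithms for unsupervised tagging. *Transactions of the Association for Computational Linguistics*, 2:105–118.

S. Ravi, A. Vaswani, K. Knight, and D. Chiang. 2010. Fast, greedy model minimization for unsupervised tagging. In *Proceedings of COLING*.

J. Ullman and M. Yannakakis. 1991. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20(1).

C. Umans. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*.
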